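# A Polynomial-Time Algorithm for Recovering Deep Random Networks with Many Outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep networks with Gaussian weights are a standard average-case model for learning. The best general learning algorithm known for them has a running-time exponent that grows with the desired accuracy, and it does not recover the hidden layers. We show that polylogarithmically many outputs remove both limitations. Consider a network of any fixed depth, with widths of order $n$, $P$ weights, $O\le n$ outputs, and a centered activation such as mean-subtracted ReLU. If $O\ge\mathrm{poly}(\log n/\varepsilon)$, our algorithm recovers every weight matrix and the network function to relative error $\varepsilon$ from labelled Gaussian inputs. It makes no queries, and its running-time exponent is an absolute constant. It uses $\mathrm{poly}(\log n/\varepsilon)\,P/\sqrt O$ examples, which can be far fewer than the number of weights.

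## 1 Introduction

A basic question in learning theory is when a neural network can be reconstructed from examples of its behaviour. For one hidden layer, moment methods succeed under mild non-degeneracy conditions (Janzamin et al., 2015; Ge et al., 2019; Bakshi et al., 2019; Awasthi et al., 2021). For two hidden layers, the worst case is cryptographically hard, even with Gaussian inputs and noiseless labels (Chen et al., 2022). It is therefore natural to study deep networks with random weights.

Even this case is poorly understood. Daniely et al. (2023) learn random networks of constant depth and size $n$ to error $\varepsilon$ in time $n^{\mathrm{poly}(1/\varepsilon)}$, or $n^{\mathrm{polylog}(1/\varepsilon)}$ for certain activations. These bounds are superpolynomial whenever $\varepsilon\to0$. The method approximates the network by a polynomial, so it does not identify the neurons. To our knowledge, no polynomial-time algorithm was known to recover the layers of a dense Gaussian network of arbitrary fixed depth from random examples.

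This work gives such an algorithm for networks with many outputs, as when a student sees all of a teacher's logits. We show that each hidden neuron, at any depth, contributes one rank-one term to the mean Hessian of each output. A single Hessian mixes these terms together. Averaging the tensor squares of the Hessians over a few outputs separates them. We then sort the recovered neurons into layers and reconstruct the weights from the input upwards.

**Scope.** We assume Gaussian inputs, comparable widths, and a centered activation with nonzero first and second Hermite coefficients. Recovery is approximate, with an error that decreases polynomially in the number of outputs. We do not resolve the single-output case.

## 2 Related Work

The closest learning result is that of Daniely et al. (2023). It allows one output and any input distribution on the sphere, so its assumptions are weaker than ours. In our setting we improve its running time to a fixed polynomial and also recover the weights. The algorithm of Chen et al. (2021) for general deep ReLU networks is exponential in the number of neurons. Arora et al. (2014) learn random generative networks with sparse connections.

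Cui et al. (2023) and Barbier et al. (2025) use statistical physics to predict Bayes-optimal errors for deep random teachers of proportional width. The covariance recursion (2) below appears in the former. For analytic activations, $2P+1$ generic examples determine the network function (Sontag, 2002; Grohs and Trödler, 2026), but this does not give an efficient algorithm.

More is known when the learner chooses its inputs (e.g. Daniely and Granot, 2023). Closest to us, Fiedler et al. (2023) query pointwise Hessians of a deep network and search their span for rank-one matrices built from "entangled weights." Our vectors $u_j$ are averaged versions of those weights, which can be reached from random examples.

Several of our tools have precedents. Contracting two copies of a tensor to suppress cross terms is used by Ge and Ma (2015) and Hopkins et al. (2016). The sequence of lifting, truncating and Gaussian rounding follows Schramm and Steurer (2017), Hopkins et al. (2019) and Ding et al. (2022); we prove the version we need. Hermite analysis of random layers follows Daniely et al. (2016). Mohamadi et al. (2023) analyze the tangent kernel by fixing an arbitrary backbone and concentrating a quadratic function of its random read-out. Theorem C.1 is an operator-valued estimate of that kind.

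## 3 The Output-Averaged Hessian Operator

**Setting 1.** Fix a depth $L\ge1$, a ratio $R\ge1$, and a Lipschitz function $\sigma$. For $g\sim\mathcal N(0,1)$, assume
$$\mathbb E\sigma(g)=0,\quad \mathbb E\sigma(g)^2=1,\quad \mu_1:=\mathbb E[g\sigma(g)]\ne0,\quad \mu_2:=\mathbb E[(g^2-1)\sigma(g)]\ne0 .$$
The widths $d=n_0,n_1,\dots,n_L$ lie in $[n/R,n]$, where $n\ge3$, and there are $O\le n$ outputs. The network is
$$h_0=x,\qquad z_\ell=W_\ell h_{\ell-1},\qquad h_\ell=\sigma(z_\ell),\qquad f=Ah_L .$$
All weights are independent. Entries of $W_\ell$ are $\mathcal N(0,1/n_{\ell-1})$, and entries of $A$ are $\mathcal N(0,1/n_L)$. An example is $(x,y)$ with $x\sim\mathcal N(0,I_d)$ and $y=f(x)+\nu\xi$, where $\xi\sim\mathcal N(0,I_O)$ is independent and $0\le\nu\le1$. The learner knows $\sigma$ and the widths.

Note that $P=\Theta(n^2)$ and $|\mu_1|<1$. Index the $m=n_1+\dots+n_L$ hidden neurons by $j=(\ell,v)$. Let $V_0=I$ and $V_\ell=W_\ell\cdots W_1$, and define
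$$u_j=V_\ell^\top e_v,\qquad p_j=W_L\cdots W_{\ell+1}e_v,\qquad a_j=\mu_2\mu_1^{L+\ell-2}p_j .$$
Thus $u_j$ is the neuron's direction in input space, and $a_j$ is its direction in the last hidden layer. Let $U$ be the matrix with columns $u_j$.

Put $M(x)=xx^\top-I$. The mean Hessians of the last hidden layer and of the outputs are
$$H_v=\mathbb E_x[h_{L,v}M(x)],\qquad T_o=\mathbb E_x[f_oM(x)].$$
Given $k$ outputs and empirical averages $\hat T_o,\hat T_o'$ of $y_oM(x)$ over two independent batches, define
$$\hat S=\frac{n_L}{k}\sum_{o=1}^k\hat T_o\otimes\hat T'_o,\qquad S=\sum_vH_v\otimes H_v. \tag{1}$$

The reason to consider $\hat S$ is as follows. We will show that $H_v\approx\sum_ja_{jv}u_ju_j^\top$, so
$$S\approx\sum_{j,j'}\langle a_j,a_{j'}\rangle\,(u_j\otimes u_{j'})(u_j\otimes u_{j'})^\top .$$
There are about $m^2$ cross terms, but their total operator norm is at most $\|U\|^4\max_{j\ne j'}|\langle a_j,a_{j'}\rangle|$, which tends to zero. The leading eigenspace therefore approximates the span of the $u_j\otimes u_j$, for all layers at once.

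## 4 Recovery Guarantees

**Theorem 4.1.** *In Setting 1, there are a constant $C_*=C_*(L,R,\sigma)$ and an algorithm with the following property. Let $0<\varepsilon<1/2$, and suppose the numbers of outputs and examples satisfy*
$$O\ge\Big(\frac{\log n}{\varepsilon}\Big)^{C_*},\qquad N\ge\Big(\frac{\log n}{\varepsilon}\Big)^{C_*}\frac{n^2}{\sqrt O}.$$
*The algorithm returns a network $\hat f$ with the same architecture. With probability at least $1-\varepsilon$ over the weights, the examples and the algorithm, after a permutation of each hidden layer,*
$$\|\hat W_\ell-W_\ell\|_F^2\le\varepsilon^2n_\ell\ \text{ for all }\ell,\qquad \|\hat A-A\|_F^2\le\varepsilon^2O,\qquad \mathbb E_x\|\hat f-f\|^2\le\varepsilon^2O .$$
*The running time is polynomial in $n$ and $N$, with an absolute exponent.*

These are relative errors, since $\|W_\ell\|_F^2\approx n_\ell$ and $\|A\|_F^2\approx\mathbb E_x\|f\|^2\approx O$.

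**Remark 4.2.** With $O=n^\gamma$ outputs, for any fixed $\gamma\in(0,1]$, the theorem gives error $n^{-\Omega(1)}$ from $n^{2-\gamma/4}=o(P)$ examples. With $O=n$, it gives vanishing error from $P^{3/4}\,\mathrm{polylog}(P)$ examples.

**On the activation.** ReLU, leaky ReLU, GELU, SiLU and softplus all satisfy Setting 1 after we subtract their Gaussian mean and rescale. The subtraction amounts to choosing biases that center the next layer. Uncentered activations and odd activations are not covered.

The proof rests on three facts.

### 4.1 Every Neuron Contributes One Rank-One Term

**Theorem 4.3 (Informal).** *The tensor $(H_v)_v$ equals $\sum_ja_j\otimes u_j\otimes u_j$ up to relative Frobenius error of order $n^{-1/4}$.*

The formal statement is Lemma B.5. It needs no smoothness of $\sigma$ beyond the Lipschitz condition.

### 4.2 A Few Outputs Stand In for the Last Hidden Layer

**Theorem 4.4 (Informal).** *For any Lipschitz backbone with bounded mean and a Gaussian read-out, $\|\hat S-S\|$ is small once $k\gg1$ and $N\gg n^2/\sqrt k$, up to logarithmic factors.*

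The formal statement is Theorem C.1. The individual Hessians $T_o$ need not be estimated accurately, since their errors cancel across outputs.

### 4.3 Directional Derivatives Isolate Single Neurons

Let $J_\ell(x)$ be the Jacobian of $h_\ell$ with respect to $x$, and put $\kappa_\ell=\mu_2\mu_1^{2L+\ell-3}n_L/n_\ell$.

**Theorem 4.5 (Informal).** *For a neuron $j$ in layer $\ell$, we have $a_j^\top J_L(x)u_j\approx\kappa_\ell\,\sigma'(z_j(x))$.*

The formal statement is Lemma B.6. Correlating $\sigma'(z_j)$ with $h_{\ell-1}$ gives approximately $\mu_2\Sigma_{\ell-1}w_j$. Here $w_j$ is the neuron's row of $W_\ell$, and
$$\Sigma_0=I,\qquad \Sigma_\ell=\mu_1^2W_\ell\Sigma_{\ell-1}W_\ell^\top+(1-\mu_1^2)I. \tag{2}$$
Since $\Sigma_\ell\succeq(1-\mu_1^2)I$, we can solve for $w_j$ even when the hidden layers are wider than the input.

## 5 The Full Algorithm

Let $\Lambda=C_0\log n/\varepsilon$ for a large constant $C_0$, and let $k=\lfloor O/\Lambda^4\rfloor$. Choose disjoint groups $I_0,\dots,I_L$ of $k$ outputs each. Split the examples into $3L+4$ batches of size $N_0$. Each empirical average $\hat{\mathbb E}$ below uses a new batch, shared across the indices $j$ or $o$. Write $\mathrm{clip}_K$ for truncation of singular values at $K$, and put $K_0=3\sqrt R$ and $K_1=LK_0^L$.

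1. **Form the operator.** Compute $\hat S$ from the outputs in $I_0$.
2. **Find the directions.** Extract unit vectors $\hat u_1,\dots,\hat u_m$ from $\hat S$ as in Appendix D. Let $\hat U$ have these columns.
3. **Assign layers.** Sort the vectors by increasing $\|\mathrm{clip}_{K_1}(\hat U)^\top\hat u_j\|^2$. Assign the first $n_1$ to layer 1, the next $n_2$ to layer 2, and so on.
4. **Find the hidden weights.** Set $\hat h_0=x$ and $\hat\Sigma_0=I$. For $\ell=1,\dots,L$, let $\phi=\hat h_{\ell-1}-\hat{\mathbb E}\hat h_{\ell-1}$ and $\bar\phi=(1,\phi)$. Restrict $y$ to $I_\ell$. For each $j$ in layer $\ell$, compute
$$\hat\alpha_j=\hat{\mathbb E}\big[y(\langle\hat u_j,x\rangle^2-1)\big],\qquad \hat\Gamma_j=\hat{\mathbb E}\big[y(\langle\hat u_j,x\rangle\bar\phi-\partial_{\hat u_j}\bar\phi)^\top\big],$$
$$\hat\beta_j=(\hat\beta_j^0,\hat\beta_j^1)=\tfrac{n_L}{k}\hat\Gamma_j^\top\hat\alpha_j\in\mathbb R\times\mathbb R^{n_{\ell-1}}.$$
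Let $\hat C$ have rows $\mathrm{sign}(\kappa_\ell\mu_1\hat\beta_j^0)\,\hat\beta_j^1/(\kappa_\ell\mu_2)$. Set $\hat W_\ell=\mathrm{clip}_{K_0}(\hat C\hat\Sigma_{\ell-1}^{-1})$ and $\hat h_\ell=\sigma(\hat W_\ell\hat h_{\ell-1})$. Define $\hat\Sigma_\ell$ by (2), using the estimated weights.
5. **Find the read-out.** Let $\hat m=\hat{\mathbb E}\hat h_L$ and $\phi=\hat h_L-\hat m$. For every output $o$, project $\hat\Sigma_L^{-1}\hat{\mathbb E}[y_o\phi]$ onto $\hat m^\perp$ and then onto the ball of radius 2. This is the row $\hat A_o$.

The algorithm uses linear algebra, evaluations of $\sigma$ and $\sigma'$, and two semidefinite programs. Inverse-polynomial numerical accuracy suffices throughout.

## 6 Discussion

With polylogarithmically many outputs, all layers of a deep random network can be recovered in polynomial time, and more outputs reduce the number of examples needed. Our running-time exponent is large, so the result is not yet a practical method.

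One remaining question is whether an efficient algorithm can use about $P/O$ examples, the point at which the labels contain as many numbers as there are weights. Another is whether our estimate can be refined to exact recovery. Finally, a single output gives no averaging in (1), so that case seems to need a different way to remove the cross terms.

## A Conventions and Background

Constants $c,C>0$ depend only on $L,R,\sigma$ and any moment order involved. For matrices, $\|\cdot\|$ is the operator norm. We write $\|X\|_{L^q}=(\mathbb E\|X\|^q)^{1/q}$. We fix a bounded Borel version of $\sigma'$, for which the chain rule holds almost everywhere.

Write $X\lesssim Y$ for $X\le\Lambda^CY$, and put
$$\delta=\frac1k+\frac{n^2}{N_0\sqrt k}.$$
A quantity is **small** if it is at most $\Lambda^C\delta^c$. Sums of boundedly many small quantities are small, as are their positive powers and their multiples by $\Lambda^C$. The proof involves finitely many small quantities. Taking $C_*$ large puts each of them below any prescribed negative power of $\Lambda$. Since $k\le n$, we then also have $1/n\le\delta$, $n/N_0\le\delta$, $N_0\ge n^{3/2}$ and $n\ge\Lambda^4$.

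We apply Markov's inequality a bounded number of times. Each application loses a factor $\Lambda$ and fails with probability at most $C/\Lambda$. Our other exceptional events also have probability at most $C/\Lambda$. Taking $C_0$ large makes the total at most $\varepsilon$.

We use the following standard results. Here $g,g'$ are independent standard Gaussian vectors and $q\ge2$.

**(F1)** (Vershynin, 2018, Chapters 6 and 7.) For a fixed matrix $B$, the Hanson–Wright inequality gives $\|g^\top Bg-\operatorname{tr}B\|_{L^q}\le C\|B\|_F$. The norms $\|W_\ell\|$ and $\|A\|$ have bounded moments. Except with probability $Ce^{-cn}$, they are at most $K_0$ and every row of $A$ has norm at most 2.

**(F2)** (Pisier, 1986.) If $F$ is Lipschitz with values in a finite-dimensional normed space, then $\|F(g)-\mathbb EF\|_{L^q}\le\frac\pi2\|DF(g)g'\|_{L^q}$. Also, by the Gaussian Poincaré inequality, a $K$-Lipschitz Euclidean-valued function of $g$ has covariance at most $K^2I$.

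**(F3)** (Tropp, 2012, Theorem 4.1.) For fixed symmetric $D\times D$ matrices $B_i$,
$$\Pr\Big(\Big\|\sum_ig_iB_i\Big\|\ge t\Big)\le2D\exp\Big(-\frac{t^2}{2\|\sum_iB_i^2\|}\Big).$$

**(F4)** (Chen et al., 2012, Theorem A.1, with symmetrization.) For independent centered symmetric $D\times D$ matrices $Z_i$, with $D\ge3$,
$$\Big\|\sum_iZ_i\Big\|_{L^q}\le C\log D\,\Big(\Big\|\sum_i\mathbb EZ_i^2\Big\|^{1/2}+\big\|\max_i\|Z_i\|\big\|_{L^q}\Big).$$

Finally, random vectors $a,b$ satisfy
$$\|\mathbb Eab^\top\|_F^2\le\|\mathbb Eaa^\top\|\,\mathbb E\|b\|^2,\qquad \|\mathbb Eab^\top\|_F^2\le\|\mathbb Eaa^\top\|_F\|\mathbb Ebb^\top\|_F. \tag{3}$$
The first bound is Cauchy–Schwarz for each column. The second is Cauchy–Schwarz applied to $\mathbb E\langle a,a'\rangle\langle b,b'\rangle$, where $(a',b')$ is an independent copy.

## B Moments of Deep Random Networks

Let $x,x'$ be independent inputs. A prime on a network quantity denotes evaluation at $x'$. Write $X=\mathcal O_*(t)$ if $\|X\|_{L^q}\le C_qt$ for every $q$, over both weights and inputs. This notation respects sums, products and conditional expectations.

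The matrices $W_\ell,V_\ell,J_\ell$ are $\mathcal O_*(1)$. By the Marcinkiewicz–Zygmund inequality, a sum of at most $n$ conditionally i.i.d. terms of size $\mathcal O_*(t)$ lies within $\mathcal O_*(t\sqrt n)$ of its conditional mean. In this appendix, $X\simeq Y$ means $X-Y=\mathcal O_*(n^{-1/2})$.

### B.1 Overlaps

**Lemma B.1.** *Let $\psi,\chi$ be measurable with at most quadratic growth. Let $(z,z')$ be centered Gaussian with variances $s,s'$ and covariance $\rho$. Put $\omega=|s-1|+|s'-1|+|\rho|$ and $F=\mathbb E\psi(z)\chi(z')$. Then*
$$|F-\mathbb E\psi(g)\,\mathbb E\chi(g)|\le C\omega(1+\omega)^2.$$
*If $\psi$ and $\chi$ are orthogonal, under the standard Gaussian measure, to all polynomials of degree below $r$, then $|F|\le C\omega^r(1+\omega)^2$. Here $C$ may depend on $\psi,\chi,r$.*

*Proof.* For $\omega>1/2$, use $|F|\le C(1+\omega)^2$. For $\omega\le1/2$, differentiating the Gaussian density shows that $F$ is smooth in $(s,s',\rho)$, with bounded derivatives. At $(1,1,0)$, the heat equation gives
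$$\partial_s^a\partial_{s'}^b\partial_\rho^cF=2^{-a-b}\,\mathbb E[\psi\,\mathrm{He}_{2a+c}]\,\mathbb E[\chi\,\mathrm{He}_{2b+c}],$$
where $\mathrm{He}_i$ is the $i$th Hermite polynomial. If $a+b+c<r$, one of the two degrees is below $r$. Taylor's theorem gives both claims. ∎

**Lemma B.2.** *For $0\le\ell\le L$,*
$$\frac{\|h_\ell\|^2}{n_\ell}\simeq1,\quad\frac{\langle h_\ell,h'_\ell\rangle}{n_\ell}\simeq0,\quad\frac{\langle J_\ell,J'_\ell\rangle}{n_\ell}\simeq\mu_1^{2\ell},\quad\frac{\langle J_\ell,V_\ell\rangle}{n_\ell}\simeq\mu_1^\ell,\quad\frac{\|V_\ell\|_F^2}{n_\ell}\simeq1.$$
*In particular, $\tilde J_\ell=J_\ell-\mu_1^\ell V_\ell$ satisfies $\langle\tilde J_\ell,\tilde J'_\ell\rangle=\mathcal O_*(\sqrt n)$.*

*Proof.* The case $\ell=0$ is immediate. Given the inputs and the lower layers, each quantity is an average of i.i.d. $\mathcal O_*(1)$ terms, one for each row $w$ of $W_\ell$. It therefore suffices to compute conditional means.

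By induction, the pair $z=w^\top h_{\ell-1}$, $z'=w^\top h'_{\ell-1}$ has $\omega=\mathcal O_*(n^{-1/2})$. Lemma B.1 gives the first two claims. The summand in the third is $\sigma'(z)\sigma'(z')\,w^\top J_{\ell-1}J_{\ell-1}'^\top w$. Its quadratic form is $\simeq\mu_1^{2\ell-2}$ by (F1). Also $\mathbb E_w\sigma'(z)\sigma'(z')\simeq\mu_1^2$, because $\mathbb E\sigma'(g)=\mu_1$. The last two claims follow in the same way, with one or no factor $\sigma'$. ∎

**Lemma B.3.** *Put $c_\ell=\sum_{i=0}^\ell1/n_i$ and $s_\ell=\sum_{i=1}^Ln_ic_{\min(i,\ell)}$. For $j=(\ell,v)$ and any neuron $j'$,*
$$\langle u_j,u_{j'}\rangle\simeq\mathbf 1_{j=j'},\qquad\langle p_j,p_{j'}\rangle\simeq\frac{n_L}{n_\ell}\mathbf 1_{j=j'},\qquad\|U^\top u_j\|^2\simeq s_\ell .$$
*Moreover, $s_\ell-s_{\ell-1}\ge1$.*

*Proof.* We have $u_j=V_{\ell-1}^\top w_j$, so $\|u_j\|^2\simeq1$ by (F1) and Lemma B.2. For $j'\ne j$, we may assume by symmetry that $j'$ is in a layer $\ell'\le\ell$. Then $w_j$ is independent of $V_{\ell-1}u_{j'}$, which gives $\langle u_j,u_{j'}\rangle\simeq0$.

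Similarly, for $j'=(\ell',v')$ we have $\langle e_v,W_\ell\cdots W_{\ell'+1}e_{v'}\rangle\simeq\mathbf 1_{j=j'}$. Each later matrix $W_i$ multiplies this inner product by $n_i/n_{i-1}$, up to $\mathcal O_*(n^{-1/2})$. This proves the second claim.

For the third, we show by induction on $\ell\ge0$ that every row $u$ of $V_\ell$ satisfies $\|V_iu\|^2\simeq n_ic_{\min(i,\ell)}$ for $0\le i\le L$. This holds for $i=\ell=0$.

- If $i<\ell$, then (F1) gives $\|V_iu\|^2\simeq\|V_iV_{\ell-1}^\top\|_F^2/n_{\ell-1}$. This is an average over the rows of $V_{\ell-1}$, so it is $\simeq n_ic_i$.
- If $i=\ell\ge1$, the row $u$ itself contributes $\|u\|^4\simeq1$. The other rows contribute $\simeq(n_\ell/n_{\ell-1})\|V_{\ell-1}u\|^2\simeq n_\ell c_{\ell-1}$. The total is $\simeq n_\ell c_\ell$.
- If $i>\ell$, independence gives $\|V_iu\|^2\simeq(n_i/n_{i-1})\|V_{i-1}u\|^2$.

Summing over $i\ge1$ gives the third claim. Finally, $s_\ell-s_{\ell-1}=\sum_{i\ge\ell}n_i/n_\ell\ge1$. ∎

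### B.2 Covariances and Mean Hessians

**Lemma B.4.** *Let $\psi$ have at most linear growth and satisfy $\mathbb E\psi(g)=\mathbb Eg\psi(g)=0$. With the outer expectation taken over the weights,*
$$\mathbb E\|\mathbb E_x\psi(z_\ell)\|^2\le C,\qquad\mathbb E\|\mathbb E_x\psi(z_\ell)h_{\ell-1}^\top\|_F^2\le C\sqrt n,$$
$$\mathbb E\|\mathbb E_x\psi(z_\ell)\psi(z_\ell)^\top-\mathbb E\psi(g)^2I\|_F^2\le C\sqrt n.$$

*Proof.* Let $F=\mathbb E_w\psi(w^\top h_{\ell-1})\psi(w^\top h'_{\ell-1})$. Lemmas B.1 and B.2 give $F=\mathcal O_*(1/n)$. Expand each square using $x$ and $x'$. The first two quantities equal $n_\ell\mathbb EF$ and $n_\ell\mathbb E[F\langle h_{\ell-1},h'_{\ell-1}\rangle]$, which gives their bounds.

In the third, each off-diagonal entry has mean square $\mathbb EF^2\le C/n^2$. Each diagonal entry has mean square at most $C/\sqrt n$, by Lemma B.1 applied to $\psi^2-\mathbb E\psi(g)^2$ with $r=1$. ∎

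**Lemma B.5.** *Put $H^\ell_v=\mathbb E_x[h_{\ell,v}M(x)]$. For $j=(\ell,v)$,*
$$\mathbb E\Big\|H^\ell_v-\mu_1\sum_{v'}(W_\ell)_{vv'}H^{\ell-1}_{v'}-\mu_2\mu_1^{2\ell-2}u_ju_j^\top\Big\|_F^2\le Cn^{-1/2}.$$

*Proof.* Write $w=w_j$, $h=h_{\ell-1}$, $\tilde J=\tilde J_{\ell-1}$ and $z=w^\top h$. Decompose
$$\sigma(z)=\mu_1z+\tfrac{\mu_2}{2}(z^2-1)+\psi(z).$$
The linear term gives exactly the sum in the statement.

The remainder $\psi$ is orthogonal to polynomials of degree below 3. Hence $\mathbb E_w\psi(z)\psi(z')=\mathcal O_*(n^{-3/2})$. Also
$$\langle M(x),M(x')\rangle=\langle x,x'\rangle^2-\|x\|^2-\|x'\|^2+d=\mathcal O_*(n).$$
It follows that $\mathbb E\|\mathbb E_x\psi(z)M(x)\|_F^2\le Cn^{-1/2}$.

For the quadratic term, write $\nabla z=\bar u+r$, with $\bar u=\mu_1^{\ell-1}u_j$ and $r=\tilde J^\top w$. Gaussian integration by parts gives
$$\tfrac12\mathbb E_x[(z^2-1)M(x)]=\mathbb E_x[z\,\nabla z\,x^\top]=\bar u\bar u^\top+\bar u(\mathbb E_xr)^\top+\mathbb E_x[z\,r\,x^\top].$$
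We have $\|\mathbb E_x\tilde J\|_F^2=\mathbb E_{x,x'}\langle\tilde J,\tilde J'\rangle=\mathcal O_*(\sqrt n)$. Therefore $\|\mathbb E_xr\|^2=\mathcal O_*(n^{-1/2})$, which bounds the middle term. For the last term, Isserlis' formula gives
$$\mathbb E_w\|\mathbb E_x[z\,r\,x^\top]\|_F^2=\frac1{n_{\ell-1}^2}\mathbb E_{x,x'}\Big[\langle x,x'\rangle\Big(\langle h,h'\rangle\langle\tilde J,\tilde J'\rangle+h^\top\tilde J\tilde J'^\top h'+h'^\top\tilde J\tilde J'^\top h\Big)\Big].$$
Each of the three inner terms is $\mathcal O_*(n)$, and $\langle x,x'\rangle=\mathcal O_*(\sqrt n)$. The expression is thus $\mathcal O_*(n^{-1/2})$. ∎

### B.3 Isolating One Neuron

**Lemma B.6.** *For $j=(\ell,v)$, we have $a_j^\top J_Lu_j\simeq\kappa_\ell\sigma'(z_j)$.*

*Proof.* For $i\ge\ell$, put $p^i=W_i\cdots W_{\ell+1}e_v$ and $t^i=J_iu_j$. We prove by induction that
$$\langle p^i,h_i\rangle=\mathcal O_*(1),\qquad\langle p^i,t^i\rangle\simeq\mu_1^{i-1}\frac{n_i}{n_\ell}\sigma'(z_j).$$
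For $i=\ell$, the two quantities are $\sigma(z_j)$ and $\sigma'(z_j)w_j^\top J_{\ell-1}V_{\ell-1}^\top w_j$. The claims follow from (F1) and Lemma B.2.

For $i>\ell$, let $p,t,h$ denote the vectors at layer $i-1$. They are independent of the rows $w$ of $W_i$. The first quantity is $\sum_w(w^\top p)\sigma(w^\top h)$, whose fluctuation is $\mathcal O_*(1)$. By integration by parts, its conditional mean is $(n_i/n_{i-1})\langle p,h\rangle\mathbb E_w\sigma'(w^\top h)=\mathcal O_*(1)$.

The second quantity is $\sum_w\sigma'(w^\top h)(w^\top p)(w^\top t)$, whose fluctuation is $\mathcal O_*(n^{-1/2})$. Let $p^\parallel$ be the projection of $p$ onto $h$. Splitting off this projection shows that the conditional mean is within $C\|p^\parallel\|\|t\|$ of
$$\frac{n_i}{n_{i-1}}\langle p,t\rangle\,\mathbb E_w\sigma'(w^\top h).$$
By Lemma B.2, the event $\|h\|^2<n_{i-1}/2$ has probability smaller than every power of $1/n$. Together with $\langle p,h\rangle=\mathcal O_*(1)$, this gives $\|p^\parallel\|=\mathcal O_*(n^{-1/2})$. Since $\mathbb E_w\sigma'(w^\top h)\simeq\mu_1$, the induction closes. Take $i=L$ and multiply by $\mu_2\mu_1^{L+\ell-2}$. ∎

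### B.4 Summary

Put $\psi_*(t)=\sigma'(t)-\mu_1-\mu_2t$ and $H^\circ_v=\sum_ja_{jv}u_ju_j^\top$.

**Corollary B.7.** *With probability at least $1-C/\Lambda$, the following hold for every $\ell$.*

- *(a) $\|W_\ell\|\le K_0$, and all errors in Lemma B.3 are at most $n^{-1/4}$.*
- *(b) $\|\mathbb E_xh_\ell\|^2\le\Lambda$, $\ \|\mathbb E_xh_\ell h_\ell^\top\|\le C\Lambda$, and $\|\mathbb E_xh_\ell h_\ell^\top-\Sigma_\ell\|_F^2\lesssim\sqrt n$.*
- *(c) $\|\mathbb E_x\psi_*(z_\ell)\|^2\lesssim1$, $\ \|\mathbb E_x\psi_*(z_\ell)h_{\ell-1}^\top\|_F^2\lesssim\sqrt n$, and $\|\mathbb E_x\psi_*(z_\ell)\psi_*(z_\ell)^\top\|_F^2\lesssim n$.*
- *(d) $\sum_v\|H_v-H_v^\circ\|_F^2\lesssim\sqrt n$.*
- *(e) $\sum_{j\in\text{layer }\ell}\mathbb E_x\big(a_j^\top J_Lu_j-\kappa_\ell\sigma'(z_j)\big)^2\lesssim1$.*

*Proof.* Part (a) follows from (F1), high moments and a union bound. For (b), write $h_\ell=\mu_1W_\ell h_{\ell-1}+\psi(z_\ell)$ with $\psi(t)=\sigma(t)-\mu_1t$. Apply Lemma B.4, Markov's inequality and induction; the operator norm bound uses (F2). Part (c) is Lemma B.4 for $\psi_*$, since $\mathbb Eg\sigma'(g)=\mu_2$. For (d), unroll Lemma B.5 from $H^0_v=0$. Each layer multiplies the Frobenius norm of the earlier error by at most $K_0$. Part (e) follows from Lemma B.6. ∎

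From now on, we fix hidden weights satisfying Corollary B.7. Then $\|U\|\le K_1$, the matrix with columns $a_j$ has norm at most $C$, and each $h_\ell$ is $C$-Lipschitz. We expose each group of rows of $A$ only when the algorithm first uses it. That group is therefore independent of everything computed earlier. We discard the event that it violates the norm bounds of (F1).

## C Averaging over a Gaussian Read-Out

**Theorem C.1.** *Let $h_L$ be any $C$-Lipschitz map with $\|\mathbb E_xh_L\|^2\le\Lambda$. With probability at least $1-C/\Lambda$ over the read-out and the examples,*
$$\|\hat S-S\|\lesssim\frac1{\sqrt k}+\frac n{\sqrt{kN_0}}+\frac{n^2}{N_0\sqrt k}.$$

*Proof.* Write $H(t)=\sum_vt_vH_v$, and define $T(t)$ and $\hat T(t)$ likewise. We first note that
$$\|H(t)\|_F\le C\|t\|,\qquad\Big\|\sum_vH_v^2\Big\|\le C. \tag{4}$$
For the first bound, $\langle X,M(x)\rangle$ has mean zero and variance $2\|X\|_F^2$ for symmetric $X$, while $\operatorname{Var}(t^\top h_L)\le C\|t\|^2$. For the second, $H_vu=\mathbb E_x[(\partial_uh_{L,v})x]$. Bessel's inequality then gives $\sum_v\|H_vu\|^2\le\mathbb E_x\|J_Lu\|^2\le C\|u\|^2$.

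*Randomness of the read-out.* We have $\sqrt{n_L}\,T_o=H(g_o)$ for independent standard Gaussian vectors $g_o$, and $\mathbb E[H(g_o)\otimes H(g_o)]=S$. By (F3) and (4), $\|H(g_o)\|_{L^q}\le C\sqrt{\log n}$. Applying (F4) with $q=4$, and (F3) with a union bound, gives
$$\Big\|\frac{n_L}k\sum_oT_o\otimes T_o-S\Big\|\lesssim k^{-1/2},\qquad\Big\|\sum_oT_o^2\Big\|\lesssim\frac kn. \tag{5}$$

Now fix the read-out. The label $y\in\mathbb R^k$ is a $C$-Lipschitz function of $(x,\xi)$, and $\|\mathbb Ey\|\lesssim1$. By (F2),
$$\|t^\top y\|_{L^q}\lesssim\|t\|,\qquad\|y\|_{L^q}\lesssim\sqrt k. \tag{6}$$
For any matrix $J$, we have $\sum_iT(Je_i)^2\preceq\|J\|^2\sum_oT_o^2$. Also $\|T(\mathbb Ey)\|\le\|\mathbb Ey\|\,\|\sum_oT_o^2\|^{1/2}$. Thus (F2), (F3) and (5) give $\|T(y)\|_{L^q}\lesssim\sqrt{k/n}$.

*Randomness of the examples.* Let $\Xi$ be a symmetric matrix of size at most $n$ that depends on one example. For $q\ge6$, we claim that
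$$\big\|(\hat{\mathbb E}-\mathbb E)[\Xi\otimes M(x)]\big\|_{L^q}\lesssim\sqrt{n/N_0}\;\|\Xi\|_{L^{2q}}. \tag{7}$$
Indeed, $\mathbb E[\Xi^2\otimes M^2]\preceq I\otimes\mathbb E[\|\Xi\|^2M^2]$. This has norm at most $Cn\|\Xi\|_{L^4}^2$, because $\|Mu\|_{L^4}\le C\sqrt n$ for unit $u$. The maximum term in (F4), divided by $N_0$, is at most $CnN_0^{1/q-1}\|\Xi\|_{L^{2q}}$. Since $N_0\ge n^{3/2}$, both terms obey (7).

Apply (7) with $q=12$ to the scalar $\Xi=t^\top y$. Then take $t$ to be an independent label $y'$. This gives
$$\|\hat T(y')\|_{L^{12}}\lesssim\sqrt{k/n}+\sqrt{kn/N_0}.$$
Finally, write
$$\sum_o(\hat T_o\otimes\hat T_o'-T_o\otimes T_o)=\sum_o\hat T_o\otimes(\hat T'_o-T_o)+\sum_o(\hat T_o-T_o)\otimes T_o .$$
Given the first batch, the first sum has the form (7) with $\Xi=\hat T(y')$. After exchanging tensor factors, the second has that form with $\Xi=T(y)$. With $q=6$, both have norm $\lesssim\sqrt{k/N_0}+n\sqrt k/N_0$. Multiply by $n_L/k$ and add (5). ∎

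## D Recovering the Directions

Identify the symmetric $d\times d$ matrices with a subspace $\mathbb S$ of $\mathbb R^d\otimes\mathbb R^d$, of dimension $D=d(d+1)/2$. We compress $\hat S$ and $S$ to $\mathbb S$, which increases no error norm. Put $b_j=u_j\otimes u_j$ and $\rho_{ij}=\langle u_i,u_j\rangle$, and let $B$ have columns $b_j$.

### D.1 Finding the Span

The Gram matrix $B^\top B=(\rho_{ij}^2)$ has norm at most $\|U\|^4$. By Corollary B.7(a),
$$\|B^\top B-I\|_F^2\le Cn^{-1/2}\big(m+\|U^\top U\|_F^2\big)\le C\sqrt n.$$
The polar decomposition therefore gives a matrix $Q$ with orthonormal columns $q_j\in\mathbb S$ and $\|B-Q\|_F\le Cn^{1/4}$.

View $H$ and $H^\circ$ as matrices with rows $H_v$ and $H^\circ_v$. Both have bounded operator norm. The entries of $\sum_vH_v\otimes H_v$ are a rearrangement of those of $H^\top H$. Corollary B.7(d) thus gives
$$\Big\|\sum_vH_v\otimes H_v-\sum_vH^\circ_v\otimes H^\circ_v\Big\|_F\lesssim n^{1/4}.$$
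Expand the second sum as in Section 3. Its cross terms have total operator norm at most $Cn^{-1/4}$, and its diagonal terms sum to $B\operatorname{diag}(\|a_j\|^2)B^\top$. With Theorem C.1, we obtain
$$\hat S=Q\operatorname{diag}(\|a_j\|^2)Q^\top+\Delta_1+\Delta_2,$$
where $\Delta_1,\Delta_2$ are symmetric, and $\|\Delta_1\|$ and $\|\Delta_2\|_F/\sqrt n$ are small.

Every $\|a_j\|^2$ is at least $\lambda=\mu_2^2\mu_1^{4L}/(2R)$. Let $\chi$ be zero below $\lambda/3$, one above $2\lambda/3$, and linear in between. By Weyl's inequality, $\chi(\hat S-\Delta_2)$ is a projector of rank $m$. By the Davis–Kahan theorem, it lies within Frobenius distance $C\sqrt m\|\Delta_1\|$ of $QQ^\top$. A Lipschitz function of a symmetric matrix is Lipschitz in Frobenius norm, so
$$\|\chi(\hat S)-BB^\top\|_F/\sqrt n\quad\text{is small.} \tag{8}$$

### D.2 Lifting to an Orthogonal Tensor

Let $(X_a)$ be an orthonormal basis of $\mathbb S$, and put $K=K_1^8$. Let $\mathcal K$ consist of the symmetric operators $\Pi$ on $\mathbb S$ with
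$$\|\Pi\|\le K,\qquad\Big\|\sum_a\Pi(X_a)^2\Big\|\le K.$$
Both constraints bound the operator norm of a matrix that is linear in $\Pi$. Frobenius projection onto $\mathcal K$ is therefore a semidefinite program.

The operator $\Pi_*=BB^\top$ belongs to $\mathcal K$, since $\sum_a\Pi_*(X_a)^2=U(\rho_{ij}^3)U^\top$. Let $\hat\Pi$ be the projection of $\chi(\hat S)$ onto $\mathcal K$. By (8), $\|\hat\Pi-\Pi_*\|_F/\sqrt n$ is small.

Define a symmetric tensor on $\mathbb S$ by $\tau_\Pi(X,Y,Z)=\operatorname{tr}\big(\Pi(X)\Pi(Y)\Pi(Z)\big)$. For any $\Pi_1$ and any $\Pi_2,\Pi_3\in\mathcal K$,
$$\sum_{a,b,c}\operatorname{tr}\big(\Pi_1(X_a)\Pi_2(X_b)\Pi_3(X_c)\big)^2\le K^2\sum_{a,b}\|\Pi_1(X_a)\Pi_2(X_b)\|_F^2\le K^3\|\Pi_1\|_F^2 .$$
Replacing one factor at a time gives $\|\tau_{\hat\Pi}-\tau_{\Pi_*}\|_F\le C\|\hat\Pi-\Pi_*\|_F$.

Next,
$$\tau_{\Pi_*}=\sum_{i,j,l}\rho_{ij}\rho_{jl}\rho_{li}\;b_i\otimes b_j\otimes b_l.$$
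Unless $i=j=l$, one of the three factors has absolute value at most $n^{-1/4}$. The squares of these coefficients therefore sum to at most $3n^{-1/2}\sum_j(\sum_i\rho_{ij}^2)^2\le C\sqrt n$. The diagonal coefficients are within $Cn^{-1/4}$ of 1. Since $\|B\|\le C$, we get $\|\tau_{\Pi_*}-\sum_jb_j^{\otimes3}\|_F\le Cn^{1/4}$. Replacing $b_j$ by $q_j$, one tensor factor at a time, costs at most $C\|B-Q\|_F$.

For a symmetric tensor $\tau$, write $\tau(v)$ for the matrix $\tau(v,\cdot,\cdot)$. Project $\tau_{\hat\Pi}$ onto the symmetric tensors with $\|\tau(v)\|_F\le\|v\|$ for all $v$. This is the second semidefinite program. Its feasible set contains $\sum_jq_j^{\otimes3}$, so the result $\tau$ satisfies
$$\Big\|\tau-\sum_jq_j^{\otimes3}\Big\|_F\le\eta\sqrt m \tag{9}$$
for a small $\eta=\Lambda^C\delta^c$. We may take $\eta\ge1/D$.

### D.3 Rounding

**Lemma D.1.** *Let $q_1,\dots,q_m\in\mathbb R^D$ be orthonormal. Let $\tau$ be symmetric, satisfy $\|\tau(v)\|_F\le\|v\|$ for all $v$, and satisfy (9) with $1/D\le\eta\le c/\log^2D$. In time $\mathrm{poly}(D)$, with probability at least $1-1/D$, one can find unit vectors $v_j$ such that, after reordering,*
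$$\sum_{j=1}^m\|v_j-q_j\|^2\le C\eta^{1/4}\sqrt{\log D}\;m.$$
*All constants and exponents in this lemma are absolute.*

*Proof.* Put $\gamma=\sqrt\eta$ and $F_v=\tau(v)-vv^\top$. Draw polynomially many Gaussian vectors $g$. Take as candidates the top unit eigenvectors of the matrices $\tau(g)$, with both signs. Accept a candidate $v$ if $\|F_v\|_F\le20\gamma$. Keep a maximal set of accepted vectors whose pairwise inner products have absolute value at most $1/2$.

*Most components are found.* Call $j$ good if $\|F_{q_j}\|_F\le\gamma$. By (9), all but $\eta m$ indices are good. Fix a good $q=q_j$, and write $g=tq+g^\perp$.

By symmetry of $\tau$, the Gaussian series $\tau(g^\perp)$ has variance parameter at most 1. Put $t_0=\sqrt{2\log(8D)}$. By (F3) and Markov's inequality, with probability at least $1/2$,
$$\|\tau(g^\perp)\|\le t_0\quad\text{and}\quad\|F_qg^\perp\|\le2\gamma.$$
Independently, $t\ge4t_0$ with probability at least $D^{-C}$. On these events, all eigenvalues of $\tau(g)$ except the largest are at most $t\gamma+t_0\le t/2$. Also $\tau(g)q=\tau(q)g=tq+F_qg$, with $\|F_qg\|\le2t\gamma$.

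The component of $q$ orthogonal to the top eigenvector thus has norm at most $4\gamma$. One candidate therefore lies within $6\gamma$ of $q$. It has $\|F_v\|_F\le19\gamma$, so it is accepted. Polynomially many draws achieve this for every good $j$, with the stated probability.

If accepted vectors $v,v'$ have $|\langle v,v'\rangle|>1/2$, the identity $\tau(v)v'=\tau(v')v$ gives $\|v-v'\|\le80\gamma$. By maximality, each good $q_j$ is within $86\gamma$ of a kept vector. These vectors are distinct for distinct $j$.

*Few other vectors are kept.* Let $V$ have the $m'$ kept vectors as columns, and let $G=V^\top V$. Evaluating $\tau(v,v',v')$ in two ways gives
$$\langle v,v'\rangle-\langle v,v'\rangle^2=\langle F_v,v'v'^\top\rangle-\langle v,F_{v'}v'\rangle .$$
As a matrix indexed by $v,v'$, each term on the right is a product of matrices with Frobenius norms at most $20\gamma\sqrt{m'}$ and $\sqrt{m'}$. Hence $\|G-G\circ G\|_*\le40\gamma m'$, where $\circ$ is the entrywise product and $\|\cdot\|_*$ is the nuclear norm.

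Entrywise multiplication by a positive semidefinite matrix with unit diagonal does not increase the nuclear norm. Telescoping gives $\|G-G^{\circ r}\|_*\le40r\gamma m'$. For $r=\lceil\log_2(m'/\gamma)\rceil$, the off-diagonal entries of $G^{\circ r}$ are at most $\gamma/m'$ in absolute value. Thus $\|G-I\|_*\le C\gamma m'\log D$.

Write $V=ZG^{1/2}$ with $\|Z\|\le1$. Then $\|V-Z\|_F^2\le\|G^{1/2}-I\|_F^2\le\|G-I\|_*$. Viewing $\tau$ as the contraction $v\mapsto\tau(v)$, we obtain
$$(1-20\gamma)\sqrt{m'}\le\|\tau V\|_F\le\|\tau\|_F+\|V-Z\|_F\le(1+\eta)\sqrt m+C\sqrt{\gamma m'\log D}.$$
Hence $m'\le(1+C\sqrt{\gamma\log D})m$. Discard or add arbitrary unit vectors to leave exactly $m$. All but $C\sqrt{\gamma\log D}\,m$ of them lie within $86\gamma$ of distinct components. ∎

### D.4 Assigning Layers

Apply Lemma D.1 to (9). Let $\hat u_j$ be a top unit eigenvector of $v_j$, viewed as a symmetric matrix. By Davis–Kahan, for some sign $\epsilon_j$,
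$$\|\hat u_j-\epsilon_ju_j\|\le C\|v_j-b_j\|+Cn^{-1/4}.$$
Consequently
$$\frac1n\sum_j\|\hat u_j-\epsilon_ju_j\|^2\quad\text{is small.} \tag{10}$$

Put $U_\epsilon=U\operatorname{diag}(\epsilon_j)$. Clipping is Frobenius projection onto a convex set containing $U_\epsilon$, so
$$\|\mathrm{clip}_{K_1}(\hat U)^\top\hat U-U_\epsilon^\top U_\epsilon\|_F\le2K_1\|\hat U-U_\epsilon\|_F.$$
By Corollary B.7(a), all but $b$ of the scores in Step 3 lie within $1/3$ of the value $s_\ell$ for their true layer, where $b/n$ is small.

The values $s_\ell$ increase by at least 1, so these accurate scores appear in layer order. Each has rank within $b$ of the block for its layer. Sorting therefore misplaces at most $(2L+1)b$ vectors. Rematch those vectors arbitrarily with the unmatched neurons of their assigned layers. Then (10) holds for a matching that respects the assignment, and we index all estimates by that matching.

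## E Recovering the Weights

### E.1 Hidden Layers

**Lemma E.1.** *Suppose $\|\hat W_i-W_i\|_F^2/n$ is small for all $i\le\ell$. Put $\phi=\hat h_\ell-\hat{\mathbb E}\hat h_\ell$ and $\Delta=\phi-h_\ell$. Then $\|\mathbb E_x\bar\phi\bar\phi^\top\|\le C$, and the following are small:*
$$\|\mathbb E_x\phi\|,\quad\frac{\|\hat\Sigma_\ell-\Sigma_\ell\|_F^2}n,\quad\frac{\mathbb E_x\|\Delta\|^2}n,\quad\frac{\|\mathbb E_x\Delta\Delta^\top\|_F^2}n,\quad\frac{\|\mathbb E_xh_\ell\phi^\top-\Sigma_\ell\|_F^2}n.$$

*Proof.* Clipping makes $\hat h_\ell$ $C$-Lipschitz. Its empirical mean therefore has mean squared error at most $Cn/N_0$. With (F2), this proves the claims about $\mathbb E_x\phi$ and $\bar\phi$. The claim about $\hat\Sigma_\ell$ follows from (2). Next,
$$\mathbb E_x\|\hat h_i-h_i\|^2\le C\,\mathbb E_x\|\hat h_{i-1}-h_{i-1}\|^2+C\Lambda\|\hat W_i-W_i\|_F^2 .$$
Also $\|\hat{\mathbb E}\hat h_\ell\|\le\|\mathbb E_x\phi\|+\|\mathbb E_x(\hat h_\ell-h_\ell)\|+\sqrt\Lambda$. Hence $\mathbb E_x\|\Delta\|^2/n$ is small. The fourth quantity is small because $\|\mathbb E_x\Delta\Delta^\top\|\lesssim1$. The fifth follows from (3) and Corollary B.7(b). ∎

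**Proposition E.2.** *For every $\ell$, the quantity $\|\hat W_\ell-W_\ell\|_F^2/n$ is small.*

*Proof.* Use induction on $\ell$, and apply Lemma E.1 at layer $\ell-1$. Sums over $j$ run over layer $\ell$. Define
$$\alpha(u)=(u^\top H_vu)_v,\qquad\Gamma(u)=\mathbb E_x[(J_Lu)\bar\phi^\top].$$
By (3) and (4), $\|\alpha(u)\|$ and $\|\Gamma(u)\|_F$ are at most $C$ for unit $u$.

*Estimation error.* Let $A'$ consist of the rows in $I_\ell$, and abbreviate $\alpha=\alpha(\hat u_j)$ and $\Gamma=\Gamma(\hat u_j)$. Given $A'$, the estimates $\hat\alpha_j$ and $\hat\Gamma_j$ are independent. Their means are $A'\alpha$ and $A'\Gamma$, the latter by integration by parts. We have
$$\hat\beta_j-\Gamma^\top\alpha=\Gamma^\top\Big(\tfrac{n_L}kA'^\top A'-I\Big)\alpha+\tfrac{n_L}k(A'\Gamma)^\top(\hat\alpha_j-A'\alpha)+\tfrac{n_L}k(\hat\Gamma_j-A'\Gamma)^\top\hat\alpha_j .$$
Since $A'$ is independent of $\alpha$ and $\Gamma$, the first term has mean square at most $C/k$. Also $\mathbb E\|A'\Gamma\|_F^2$ and $\mathbb E\|A'\alpha\|^2$ are at most $Ck/n$.

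On the event $\|A'\|\le K_0$, the bounds (6) apply. The second term then has mean square $\lesssim n/(kN_0)$. The vector $\langle\hat u_j,x\rangle\bar\phi-\partial_{\hat u_j}\bar\phi$ has $L^4$ norm at most $C\sqrt n$, and $\mathbb E\|\hat\alpha_j\|^2\lesssim k/n$. So the third term has mean square $\lesssim n^2/(kN_0)$. All three are small.

*The population value.* We have $\Gamma^\top\alpha=\mathbb E_x[(\alpha(\hat u_j)^\top J_L\hat u_j)\bar\phi]$. By (4), $\|\alpha(\hat u_j)-\alpha(u_j)\|\le C\|\hat u_j-\epsilon_ju_j\|$. Moreover,
$$\alpha(u_j)=(H-H^\circ)b_j+\sum_{i=1}^m\rho_{ij}^2a_i.$$
Therefore $\sum_j\|\alpha(u_j)-a_j\|^2\le C\|H-H^\circ\|_F^2+C\|B^\top B-I\|_F^2\lesssim\sqrt n$.

The map $F\mapsto\mathbb E_x[F\bar\phi]$ has bounded norm on $L^2$. Combining these estimates with (10) and Corollary B.7(e) shows that
$$\frac1n\sum_j\big\|\hat\beta_j-\epsilon_j\kappa_\ell\,\mathbb E_x[\sigma'(z_j)\bar\phi]\big\|^2\quad\text{is small.}$$

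Now substitute $\sigma'(z_j)=\mu_1+\mu_2w_j^\top h_{\ell-1}+\psi_*(z_j)$. For the first coordinate, Corollary B.7(b,c) gives $\sum_j(\mathbb E_x\sigma'(z_j)-\mu_1)^2\lesssim1$. For the other coordinates, write $\phi=h_{\ell-1}+\Delta$. Corollary B.7(c), Lemma E.1 and the second bound in (3) show that $\|\mathbb E_x\psi_*(z_\ell)\phi^\top\|_F^2/n$ is small. Lemma E.1 also controls $\mathbb E_x\phi$ and $\mathbb E_xh_{\ell-1}\phi^\top$. Hence the errors
$$r_j=\big\|\hat\beta_j-\epsilon_j\kappa_\ell(\mu_1,\ \mu_2\Sigma_{\ell-1}w_j)\big\|$$
have $\sum_jr_j^2/n$ small.

*Signs and inversion.* Step 4 selects the sign $\epsilon_j$ unless $r_j\ge|\kappa_\ell\mu_1|$. In either case, row $j$ of $\hat C$ is within $Cr_j$ of $\Sigma_{\ell-1}w_j$. Finally,
$$\hat C\hat\Sigma_{\ell-1}^{-1}-W_\ell=\big[(\hat C-W_\ell\Sigma_{\ell-1})+W_\ell(\Sigma_{\ell-1}-\hat\Sigma_{\ell-1})\big]\hat\Sigma_{\ell-1}^{-1}.$$
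The inverse has norm at most $1/(1-\mu_1^2)$, and clipping does not increase the Frobenius error. ∎

### E.2 The Read-Out

*Proof of Theorem 4.1.* Proposition E.2 gives the claim for the hidden weights. Apply Lemma E.1 at layer $L$. Since $\hat A_o\perp\hat m$, the returned network satisfies $\hat f_o=\hat A_o^\top\hat h_L=\hat A_o^\top\phi$.

First take an output $o$ outside $I_0\cup\dots\cup I_L$. Then $A_o$ is independent of $\phi$, $\hat m$ and $\hat\Sigma_L$. Given $A_o$, the estimate in Step 5 has mean $\hat\Sigma_L^{-1}\mathbb E_x[\phi h_L^\top]A_o$ before projection. Its squared bias has expectation
$$\frac1{n_L}\big\|\hat\Sigma_L^{-1}\mathbb E_x[\phi h_L^\top]-I\big\|_F^2,$$
which is small. Its sampling variance is $\lesssim n/N_0$. The component of $A_o$ along $\hat m$ has mean square at most $1/n_L$. Projection onto the ball cannot increase the error, since $\|A_o\|\le2$. Furthermore,
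$$\mathbb E_x(\hat f_o-f_o)^2\le C\|\hat A_o-A_o\|^2+2\,\mathbb E_x(A_o^\top\Delta)^2,$$
and the last term has expectation $2\mathbb E_x\|\Delta\|^2/n_L$. By Markov's inequality, these outputs together contribute a small multiple of $O$ to both $\|\hat A-A\|_F^2$ and $\mathbb E_x\|\hat f-f\|^2$.

Each of the remaining $(L+1)k$ outputs contributes at most $C\Lambda$ to either error, because $\|A_o\|,\|\hat A_o\|\le2$. Their total contribution is at most $CO/\Lambda^3$. Choosing $C_0$ and then $C_*$ large gives the stated errors and failure probability.

All matrices and semidefinite programs have size polynomial in $n$. The number of draws in Lemma D.1 is polynomial in $D\le n^2$. These exponents are absolute, which proves the running-time claim. ∎
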